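\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When Is a Shared Evading Maneuver Necessary?\\
Converse Composition Theorems for Fixed-Wing Collision Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise barrier functions can be enforced simultaneously for any number of vehicles if they are built from an evading maneuver that each vehicle can fly on its own. This paper proves the converse. We say that a pairwise constraint composes if it can be maintained for all pairs that initially satisfy it, even when other pairs are already in conflict. For identical control affine vehicles with compact convex inputs, a continuous pairwise safety margin composes for every fleet size exactly when it is maintained by a single-vehicle, possibly discontinuous, feedback. For kinematic fixed-wing aircraft and any closed safe set of body-frame relative states, the maneuver can be taken to be constant. Such a set must therefore reject pair states out to a horizontal range of $4R+D$, where $R$ is the minimum turn radius and $D$ is the safety distance. The common tightest turn attains this range. For communication-free filters that split each constraint using only the pair's relative state, and that stay feasible when other pairs are in conflict, five interchangeable aircraft already force the same conclusion. Finally, the converse can fail if guarantees are required only when every pair starts safe. Among vertical separation rules enforced during a common tightest turn, the optimal range is then of order $R^{2/3}d^{1/3}$, where $d\in[D,R]$ is the ground distance needed to climb by $D$.
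\end{abstract}

\section{Introduction}

As more unmanned aerial vehicles share the same airspace, collision avoidance has to be guaranteed for fleets whose size is not known in advance. The usual approach is to design a safety constraint for two vehicles and impose it on every pair. Under actuator limits, however, constraints that can each be met may be impossible to meet together. In this paper we ask which pairwise constraints are free of this defect.

Many methods with a guarantee for every fleet size have one ingredient in common. The roundabout policy of \cite{pallottino} and the verified controllers of \cite{loos} reserve a disc in which each aircraft can circle. Braking or other backup policies play the same role in \cite{rss,backup,xu}. Squires et al.\ \cite{squires} made this ingredient explicit for control barrier functions \cite{ames}. They gave three fixed-wing aircraft whose pairwise barrier constraints are incompatible. They then proved that compatibility holds, even without communicating control inputs, if all barrier functions come from a \emph{shared evading maneuver}. The price is conservatism. With a shared turn of radius $r$ and safety distance $D$, aircraft almost $4r+D$ apart can be declared unsafe, and this distance sets the sensing range in \cite{limited}.

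Far less conservative constraints are available for two vehicles, for instance from reachability analysis \cite{tomlin}, but they are difficult to combine. A guarantee for three vehicles is obtained in \cite{shih}, and learning is used in \cite{choi} to steer larger fleets away from conflicting constraints. The work closest to ours consists of the three-aircraft example of \cite{squires}, a chain of robots that defeats a family of pairwise braking barriers \cite{wu}, and an exact feasibility test for given constraints at a given state \cite{sah}. These results concern particular constraints or states. They leave open whether a better pairwise design could do without the shared maneuver. We know of no earlier necessity theorem for this problem.

We call a constraint composable if it can be maintained for all pairs that initially satisfy it, whether or not other pairs do. The barrier functions of \cite{squires} have this property. The paper makes four contributions.

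First, for identical control affine vehicles with compact convex inputs, every continuous margin that composes for all fleet sizes is maintained by a single-vehicle evading maneuver (Theorem~\ref{th_general}).

Second, for fixed-wing aircraft and constraints on the body-frame relative state, that maneuver can be taken to be constant, with no smoothness assumption on the safe set (Theorem~\ref{th_constant}). Every such composable safe set lies inside the turning or straight-flight safe set of \cite{squires}, and the least possible range is exactly $4R+D$, where $R$ is the minimum turn radius.

Third, consider filters that split each constraint between two aircraft using only their relative state, and that stay feasible when other pairs are in conflict. Five interchangeable aircraft force a shared constant maneuver. If the rules may depend on identities, eight aircraft still force the range $4R+D$ for some pair (Theorem~\ref{th_helly}).

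Fourth, we study guarantees that apply only when every pair starts safe. A range bound of $4R$ persists for relative-state barrier functions with bounded slope and gain and a sufficiently small unsafe set (Theorem~\ref{th_gain}). Without such bounds, a shared maneuver is not necessary. We construct a pairwise safe set for arbitrarily many aircraft with range $O(R^{2/3}d^{1/3})$, where $d\in[D,R]$ is the ground distance needed to climb by $D$. This order is optimal among vertical separation rules enforced during a common tightest turn (Theorem~\ref{th_climb}).

The proofs use several classical tools: compactness in the style of de Bruijn and Erd\H{o}s \cite{debruijn}, Krylov's selection method as adapted to semiflows in \cite{cardona}, F{\o}lner averaging \cite{folner}, and Helly-type theorems \cite{barany}. The idea that a spatially invariant control problem has a spatially invariant solution is familiar from linear systems \cite{bamieh}.

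Section~\ref{sec_background} gives the definitions. Section~\ref{sec_general} proves the general converse and Section~\ref{sec_aircraft} treats fixed-wing aircraft. Section~\ref{sec_comm} considers limited communication, and Section~\ref{sec_safe} considers guarantees from safe states only. Section~\ref{sec_conclusion} concludes.

\section{BARRIER FUNCTIONS BACKGROUND}
\label{sec_background}

\subsection{Pairwise Constraints and Their Composition}

Consider $k$ identical vehicles with dynamics
\begin{equation}
\dot x_i=f(x_i)+g(x_i)u_i,\qquad x_i\in X,\quad u_i\in U.
\label{eq_system}
\end{equation}
Here $X=\R^n$, possibly with some coordinates taken modulo $2\pi$, and $U\subset\R^m$ is compact and convex. The functions $f$ and $g$ are locally Lipschitz with at most linear growth. A \emph{trajectory} is a solution on $[0,\infty)$ for a measurable input. The trajectories that start in a compact set form a compact set under locally uniform convergence \cite[Ch.~4]{clarke}.

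A pairwise barrier function $h_{ij}=h(x_i,x_j)$ is enforced by a Quadratic Program (QP) with constraints
\begin{equation}
u_i\in U,\qquad \dot h_{ij}+\alpha h_{ij}\ge0\qquad(i\ne j),
\label{eq_qp}
\end{equation}
where $\alpha\ge0$ is the gain. A fleet state is \emph{safe} if all $h_{ij}\ge0$. A Lipschitz class $\mathcal K$ function is bounded above by a linear one, so linear gains suffice when proving necessary conditions.

\begin{definition}
A \emph{decoupled evading maneuver} is a feedback $\gamma:X\to U$, possibly discontinuous, together with a solution $\xi_x$ of $\dot\xi=f(\xi)+g(\xi)\gamma(\xi)$, $\xi(0)=x$, for each $x\in X$, such that $\xi_x(t+s)=\xi_{\xi_x(t)}(s)$ for all $s,t\ge0$.
\end{definition}

With $\rho$ the distance between two vehicles, the construction of \cite{squires} is
\begin{equation}
h(x,x')=\inf_{t\ge0}\rho\big(\xi_x(t),\xi_{x'}(t)\big)-D.
\label{eq_h}
\end{equation}
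The shared maneuver in \cite{squires} may formally depend on the whole fleet. In their examples no vehicle's maneuver depends on another vehicle's state, and this is what makes $h$ a function of two states. It is this decoupled form whose necessity we study.

\begin{definition}
\label{def_compose}
A \emph{margin} is a symmetric upper semicontinuous function $\eta:X\times X\to[0,\infty)$ with $\eta(x,x)=0$. It \emph{composes for $k$ vehicles with gain $\alpha$} if from every initial state of $k$ vehicles there are trajectories such that
\begin{equation}
\eta\big(x_i(t),x_j(t)\big)\ge e^{-\alpha t}\,\eta\big(x_i(0),x_j(0)\big)\qquad\text{for all } i\ne j,\ t\ge0.
\label{eq_bound}
\end{equation}
A closed symmetric set of pair states, disjoint from the diagonal, composes if its indicator function does.
\end{definition}

The trajectories may be chosen centrally. Nothing is asked of a pair with zero margin, but such a pair may not cause others to lose their guarantee. For a set, the definition says that every pair that starts in it can be kept in it. The function (\ref{eq_h}) is nondecreasing along the maneuver for every pair, so its positive part satisfies (\ref{eq_bound}) with $\alpha=0$.

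Definition~\ref{def_compose} also follows from feasibility on safe states alone, provided the design works for arbitrarily small safety distances, as (\ref{eq_h}) does.

\begin{proposition}
\label{prop_qp}
Let $\eta$ be a continuous margin that is positive on a dense set and continuously differentiable where it is positive. Fix $k$ and $\alpha$. Suppose that for arbitrarily small $D>0$, the constraints (\ref{eq_qp}) with $h=\eta-D$ are feasible at every safe state. Then $\eta$ composes for $k$ vehicles with gain $\alpha$.
\end{proposition}

\begin{proof}
The set $O$ of fleet states with all $\eta_{ij}>0$ is open and dense. Each point of $O$ is safe for small $D$, so it admits an input with $\dot\eta_{ij}\ge-\alpha\eta_{ij}$ for all pairs. The set of such inputs is compact and convex, and has closed graph over $O$. The corresponding differential inclusion therefore has local solutions \cite[Ch.~4]{clarke}. They satisfy (\ref{eq_bound}), so they remain in a compact subset of $O$ on bounded time intervals and extend to $[0,\infty)$. For any other initial state, approximate it from $O$ and take a convergent subsequence of trajectories.
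\end{proof}

\subsection{Fixed-Wing Aircraft}

We use the model of \cite{squires}, writing the horizontal position as a complex number:
\begin{equation}
\dot p_i=v_ie^{\ii\theta_i},\qquad\dot\theta_i=\omega_i,\qquad\dot z_i=\zeta_i .
\end{equation}
The input $u_i=(v_i,\omega_i,\zeta_i)$ satisfies $0<v_{min}\le v_i\le v_{max}$, $|\omega_i|\le\omega_{max}$ and $|\zeta_i|\le\zeta_{max}$, with $\omega_{max},\zeta_{max}>0$. Set
\[
R=v_{min}/\omega_{max},\qquad d=D\,v_{min}/\zeta_{max}.
\]
The \emph{relative state} of aircraft $j$ in the body frame of aircraft $i$ is
\[
y_{ij}=(q,\phi,z)=\big(e^{-\ii\theta_i}(p_j-p_i),\ \theta_j-\theta_i,\ z_j-z_i\big).
\]
We write $|\phi|\in[0,\pi]$ for the distance from $\phi$ to $0$ on the circle. Then $\rho=\sqrt{|q|^2+z^2}$ and
\begin{equation}
\dot y_{ij}=F(y_{ij},u_i,u_j)=\big(v_je^{\ii\phi}-v_i-\ii\omega_iq,\ \omega_j-\omega_i,\ \zeta_j-\zeta_i\big),
\label{eq_rel}
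\end{equation}
which is linear in the inputs.

\begin{definition}
A \emph{pairwise safe set} is a closed set $S$ of relative states such that $\rho\ge D$ on $S$, and $y_{ij}\in S$ exactly when $y_{ji}\in S$. Its \emph{range} is $\ell(S)=\sup\{|q|:(q,\phi,z)\notin S\}$.
\end{definition}

Corners in $S$ matter, since they encode choices such as passing on the left or on the right. We handle them as follows. Let $\eta$ be a margin that depends only on the relative state. Call $\nu$ an \emph{upper gradient} of $\eta$ at $y$ if $\nu=\nabla\varphi(y)$ for a continuously differentiable $\varphi$ with $\varphi(y)=\eta(y)$ and $\varphi\ge\eta$ near $y$. The barrier inequality becomes
\begin{equation}
\nu\cdot F(y,u,u')\ge-\alpha\eta(y).
\label{eq_test}
\end{equation}

\begin{lemma}
\label{lem_test}
(a) Suppose two aircraft start at $y$ and satisfy (\ref{eq_bound}), and their mean inputs over $[0,\tau]$ converge to $u,u'$ along a sequence $\tau\to0$. Then (\ref{eq_test}) holds for every upper gradient $\nu$ at $y$.

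(b) Let $V\subset U$ be nonempty, compact and convex. Suppose that for every $y$ and every upper gradient $\nu$ at $y$, (\ref{eq_test}) holds for some $u,u'\in V$. Then from every state two aircraft can satisfy (\ref{eq_bound}) with inputs in $V$.
\end{lemma}

\begin{proof}
For (a), along the sequence we have $y(\tau)=y+\tau F(y,u,u')+o(\tau)$ and $\varphi(y(\tau))\ge\eta(y(\tau))\ge e^{-\alpha\tau}\varphi(y)$. Subtract $\varphi(y)$, divide by $\tau$ and take the limit.

For (b), we use the weak decrease theorem \cite[Thm.~4.6.1]{clarke}. Let $\Phi$ be lower semicontinuous, and let $G$ be an upper semicontinuous multifunction with nonempty compact convex values and linear growth. If $\min_{w\in G}\lambda\cdot w\le0$ at every point for every proximal subgradient $\lambda$ of $\Phi$ there, then from every point some trajectory of $G$ keeps $\Phi$ at or below its initial value. Take $\Phi(t,y)=-e^{\alpha t}\eta(y)$ and $G=\{1\}\times F(y,V,V)$. Every proximal subgradient has the form $-e^{\alpha t}(\alpha\eta(y),\nu)$ with $\nu$ an upper gradient, so the hypothesis is (\ref{eq_test}).
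\end{proof}

\section{NECESSITY OF A SHARED EVADING MANEUVER}
\label{sec_general}

\subsection{Motivating Example}
\label{sec_ramp}

For a fleet of known size $N\ge2$, a pairwise safe set of short range is easy to find. Let
\begin{equation}
\mu_N=\frac{|z|+\epsilon|q|}{\sqrt{1+\epsilon^2}},\qquad\epsilon=\frac{\zeta_{max}}{(N-1)v_{min}}.
\end{equation}
Then $\mu_N\le\rho$ by the Cauchy--Schwarz inequality. Order the aircraft by altitude, breaking ties arbitrarily, and assign them equally spaced climb rates from $-\zeta_{max}$ to $\zeta_{max}$ in that order. Let all of them fly at speed $v_{min}$ with any turn rates. For every pair, $|z|$ grows at a rate of at least $2\zeta_{max}/(N-1)$, while $|q|$ shrinks at a rate of at most $2v_{min}$. Hence $\mu_N$ is nondecreasing. The set $\{\mu_N\ge D\}$ thus composes for $N$ aircraft, and its range is
\begin{equation}
\sqrt{D^2+(N-1)^2d^2}.
\label{eq_ramp}
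\end{equation}
Here each aircraft's input depends on the rest of the fleet. We show next that this freedom is of no use to a margin that has to compose for every fleet size.

\subsection{The Converse for Control Affine Vehicles}

\begin{theorem}
\label{th_general}
For the dynamics (\ref{eq_system}), a continuous margin $\eta$ composes with gain $\alpha$ for every $k$ if and only if there is a decoupled evading maneuver such that $e^{\alpha t}\eta(\xi_x(t),\xi_{x'}(t))$ is nondecreasing for all $x,x'\in X$.
\end{theorem}

\begin{proof}
Sufficiency follows by letting every vehicle fly the maneuver. For necessity, call two trajectories \emph{compatible} if $e^{\alpha t}\eta$ is nondecreasing along them. Every trajectory is compatible with itself because $\eta$ vanishes on the diagonal.

Let $\mathcal T_x$ be the compact set of trajectories from $x$. For each pair of initial states, (\ref{eq_bound}) defines a closed subset of the compact product $\prod_{x}\mathcal T_x$. Finitely many of these subsets involve finitely many vehicles, so they intersect. Hence all of them intersect. This gives one trajectory $\sigma_x$ from each $x$ such that every two satisfy (\ref{eq_bound}).

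Let $\mathcal F_r$ be the family of trajectories obtained by following $\sigma_x$ for time $2^{-r}$, restarting from the state reached, and repeating. It has a member starting at each point and is invariant under time shifts by multiples of $2^{-r}$. Along any two members, $e^{\alpha t}\eta$ is nondecreasing on those multiples. The space of trajectories is separable and metrizable, so a subsequence of the $\mathcal F_r$ has a Kuratowski limit $\mathcal F$. That is, $\mathcal F$ is closed, contains all cluster points of members of the $\mathcal F_r$, and consists of limits along the entire subsequence. By continuity of $\eta$, the members of $\mathcal F$ are pairwise compatible. The family is invariant under dyadic shifts, and hence under all shifts. By compactness it meets every $\mathcal T_x$.

Use Zorn's lemma to enlarge $\mathcal F$ to a maximal family that is pairwise compatible and shift invariant. Its closure has both properties, so it is closed. It is also closed under \emph{splicing}, by which we mean following one member for a while and continuing with a member that starts at the state reached. Indeed, adding all finite splices preserves shift invariance, and preserves compatibility because monotonicity can be checked piece by piece.

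It remains to select one trajectory from each state. Enumerate as $J_1,J_2,\ldots$ the functionals
\[
\xi\mapsto\int_0^\infty e^{-\lambda t}\chi(\xi(t))\,dt,
\]
where $\lambda$ is a positive integer and $\chi$ ranges over a countable set of bounded continuous functions that separates the points of $X$. For each $x$, keep only the maximizers of $J_1$ in $\mathcal F\cap\mathcal T_x$. They form a nonempty compact set. A tail of a maximizer is a maximizer, since otherwise a better tail could be spliced in. Replacing it by another maximizing tail leaves $J_1$ unchanged. The reduced family is therefore again closed under shifts and splicing.

Repeat with $J_2,J_3,\ldots$ and intersect the resulting families. By compactness at least one trajectory from each $x$ survives. Two survivors agree on every $J_r$, so they coincide, because polynomials in $e^{-t}$ are dense in the continuous functions of $e^{-t}\in[0,1]$. Call the survivor $\xi_x$. Shift invariance gives $\xi_x(t+s)=\xi_{\xi_x(t)}(s)$.

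Finally, let $\gamma(x)$ be any $u\in U$ for which $f(x)+g(x)u$ is the right derivative of $\xi_x$ at $0$, and choose $\gamma(x)$ arbitrarily if there is none. For almost every $t$, the derivative $\dot\xi_x(t)$ exists, is an admissible velocity, and is the right derivative of $\xi_{\xi_x(t)}$ at $0$. Thus $\xi_x$ solves the closed-loop equation.
\end{proof}

\begin{remark}
If $\alpha=0$ and $\eta\le\rho$, the theorem gives $\eta-D\le h$ for the function $h$ in (\ref{eq_h}). In this sense the construction of \cite{squires} is complete once discontinuous maneuvers are allowed.
\end{remark}

\section{COMPOSABLE SAFE SETS FOR FIXED-WING AIRCRAFT}
\label{sec_aircraft}

\subsection{Reduction to a Constant Maneuver}

The maneuver in Theorem~\ref{th_general} may depend on absolute position and heading even when $\eta$ does not. We now remove this dependence, along with the continuity assumption, by averaging inputs over an explicit fleet. For an integer $L\ge2$ and $\gamma\in U$, let
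\[
k_L=L^{4+4L^4},\qquad U_L(\gamma)=U\cap\Big(\gamma+\tfrac2L(U-U)\Big).
\]

\begin{theorem}
\label{th_constant}
Let $\eta$ be a margin for fixed-wing aircraft that depends only on the relative state.

(a) If $\eta$ composes for $k_L$ aircraft with gain $\alpha$, then there is $\gamma\in U$ such that from every state two aircraft can satisfy (\ref{eq_bound}) with inputs in $U_L(\gamma)$.

(b) The margin $\eta$ composes with gain $\alpha$ for every $k$ if and only if there is $\gamma\in U$ such that (\ref{eq_bound}) holds whenever both aircraft apply the constant input $\gamma$.
\end{theorem}

\begin{proof}
For a relative state $y$ with upper gradient $\nu$, let
\[
\Gamma(y,\nu)=\{\gamma\in U:\text{ (\ref{eq_test}) holds for some }u,u'\in U_L(\gamma)\}.
\]
This is the projection of a compact convex set of triples $(\gamma,u,u')$, so it is a compact convex subset of $\R^3$. We show that any four of these sets intersect. By Helly's theorem all of them then have a common point, and (a) follows from Lemma~\ref{lem_test}(b).

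Take $(y_s,\nu_s)$ with $y_s=(q_s,\phi_s,z_s)$ for $s=1,\ldots,4$. Let $Q=\{0,\ldots,L-1\}^4$. Index the aircraft by the pairs $(n,c)$ with $n\in Q$ and $c:\{1,\ldots,4\}\times Q\to\{0,\ldots,L-1\}$. There are $k_L$ such pairs. Give aircraft $(n,c)$ the heading, altitude and position
\[
\theta(n)=\sum_sn_s\phi_s,\qquad\sum_sn_sz_s,\qquad\sum_s\sum_{n'\in Q}c(s,n')\,e^{\ii\theta(n')}q_s .
\]
The \emph{$s$-successor} of $(n,c)$ is obtained by increasing $c(s,n)$ by one and then increasing $n_s$ by one. It exists for a fraction $(1-1/L)^2\ge1-2/L$ of the fleet, and different aircraft have different $s$-successors. Passing to the $s$-successor adds $\phi_s$ to the heading, $z_s$ to the altitude and $e^{\ii\theta(n)}q_s$ to the position. Every aircraft therefore sees its $s$-successor at exactly the relative state $y_s$.

Choose trajectories for this fleet that satisfy (\ref{eq_bound}). Choose a sequence $\tau\to0$ along which the mean input of each aircraft $i$ over $[0,\tau]$ converges to some $u_i\in U$. Let $\gamma$ be the average of the $u_i$. By Lemma~\ref{lem_test}(a),
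\[
\nu_s\cdot F(y_s,u_i,u_j)\ge-\alpha\eta(y_s)
\]
whenever $j$ is the $s$-successor of $i$. Averaging over these pairs gives the same inequality for $\bar u$ and $\bar u'$, the average inputs of their first and second members. Each of these averages omits a fraction $\delta\le2/L$ of the fleet. Hence $\gamma=(1-\delta)\bar u+\delta w$ for some $w\in U$, so that $\bar u-\gamma=\delta(\bar u-w)$ and $\bar u\in U_L(\gamma)$. Likewise $\bar u'\in U_L(\gamma)$. Thus $\gamma\in\Gamma(y_s,\nu_s)$ for all four values of $s$, which proves (a).

For (b), sufficiency is immediate. For necessity, let $\gamma_L$ be given by (a) and take a subsequence with $\gamma_L\to\gamma$. From any initial state, the trajectories given by (a) converge to the one with constant input $\gamma$. Upper semicontinuity of $\eta$ carries (\ref{eq_bound}) to the limit.
\end{proof}

\subsection{Optimality of the Shared Turn}

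Suppose both aircraft apply a constant input with signed turn radius $r=v/\omega$. The turn centers $c_i=p_i+\ii re^{\ii\theta_i}$ are then fixed, and $p_j-p_i$ circles $c_j-c_i$ with radius $2|r\sin(\phi/2)|$. The least future distance is therefore
\[
\eta_r=\sqrt{\big(|c_j-c_i|-2|r\sin(\phi/2)|\big)^2+z^2}.
\]
For straight flight it is $\eta_\infty=\min_{t\ge0}\sqrt{|q+t(e^{\ii\phi}-1)|^2+z^2}$. Let $S_r=\{\eta_r\ge D\}$. These are the safe sets in the two examples of \cite{squires}, taken with equal inputs and without their smoothing term.

\begin{lemma}
\label{lem_range}
Let $T=\pi/\omega_{max}$ and $D'\ge0$. For any two constant inputs, there is a relative state with $|q|\ge4R+D'$ from which the aircraft are exactly $D'$ apart at time $T$.
\end{lemma}

\begin{proof}
The horizontal displacement of an aircraft at time $T$ has length $(2v/|\omega|)\sin(|\omega|T/2)$, or $vT$ if $\omega=0$. This is at least $2R$ because $\sin s\ge2s/\pi$ on $[0,\pi/2]$. Choose the headings so that the two displacements point toward each other along one line. Start the aircraft at a horizontal distance equal to the sum of the two lengths plus $D'$, with altitudes chosen to agree at time $T$.
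\end{proof}

\begin{corollary}
\label{cor_optimal}
(a) A pairwise safe set $S$ composes for every $k$ if and only if it is forward invariant under some common constant input. In that case $S\subset S_r$ for some $r$ with $R\le|r|\le\infty$.

(b) Among these sets, $S_R$ has the least range, which is $4R+D$, and the complement of least volume.

(c) Any such set that is symmetric under the left--right reflection $(q,\phi,z)\mapsto(\bar q,-\phi,z)$ has infinite range.

(d) The infimum $\ell_k$ of the ranges of pairwise safe sets that compose for $k$ aircraft tends to $4R+D$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{th_constant}(b) for the indicator of $S$, together with $\rho\ge D$ on $S$.

For (b), Lemma~\ref{lem_range} with $D'<D$ gives $\ell(S)\ge4R+D$. The set $S_R$ is invariant under the tightest left turn, and it attains the bound because $\eta_R\ge|q|-4R$. For fixed $\phi$, the complement of $S_r$ is a solid of revolution with volume
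\[
2\pi\iint_{s^2+z^2<D^2}\max\{2|r\sin(\phi/2)|+s,\,0\}\,ds\,dz .
\]
This is nondecreasing in $|r|$. For $r=\infty$ and $\phi\ne0$ the complement contains a half-infinite tube.

For (c), invariance under $(v,\omega,\zeta)$ implies invariance under $(v,-\omega,\zeta)$. By Lemma~\ref{lem_test}(a), both common inputs satisfy every inequality (\ref{eq_test}). So does their average $(v,0,\zeta)$. Lemma~\ref{lem_test}(b) then gives $S\subset S_\infty$, which excludes head-on states at every distance.

For (d), we have $\ell_k\le4R+D$ by (b). Fix $0\le D'<D$. Using inputs in $U_L(\gamma)$ in place of $\gamma$ changes the distance at time $T$ by at most $C/L$, where $C$ depends only on the actuator limits. Take $L$ with $C/L<D-D'$, and let $S$ compose for $k\ge k_L$ aircraft. With $\gamma$ from Theorem~\ref{th_constant}(a), the state in Lemma~\ref{lem_range} cannot belong to $S$. Hence $\ell_k\ge4R+D'$.
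\end{proof}

\begin{remark}
The largest safe set for two cooperating aircraft is left--right symmetric, and it has finite range by (\ref{eq_ramp}). By part (c), no symmetric tightening of it that keeps the range finite can compose for every $k$.
\end{remark}

\section{COMPOSITION WITH LIMITED COMMUNICATION}
\label{sec_comm}

The fleet in Theorem~\ref{th_constant} is very large, because it has to defeat a central controller. The limited communication QP of \cite{squires} has more structure. Each pairwise constraint is split into one constraint on each aircraft, and every aircraft intersects the constraints assigned to it. The same architecture is used in \cite{orca,wang}. For such filters a small fleet suffices.

\begin{definition}
A \emph{reciprocal filter} for $k$ aircraft assigns to each ordered pair $(i,j)$ a nonempty closed set $S_{ij}$ of relative states and, for each $y\in S_{ij}$, a closed convex set $K_{ij}(y)\subset U$. We require that $\rho\ge D$ on $S_{ij}$, and that $y_{ij}\in S_{ij}$ exactly when $y_{ji}\in S_{ji}$. We also require $F(y_{ij},u,u')$ to lie in the Bouligand tangent cone of $S_{ij}$ at $y_{ij}$ whenever $u\in K_{ij}(y_{ij})$ and $u'\in K_{ji}(y_{ji})$.

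The filter is \emph{feasible} if for every $i$,
\[
\bigcap_{j\ne i}K_{ij}(y_{ij})\ne\emptyset\qquad\text{whenever } y_{ij}\in S_{ij}\text{ for all }j\ne i.
\]
It is \emph{anonymous} if $S_{ij}$ and $K_{ij}$ do not depend on $(i,j)$.
\end{definition}

The tangency requirement is Nagumo's condition for invariance. Feasibility says that an aircraft whose own constraints hold has an admissible input, whether or not the others are safe with respect to one another. With constant evading inputs, and with smooth barrier functions whose gradients do not vanish on the boundary, the QP of \cite{squires} is a feasible reciprocal filter.

\begin{theorem}
\label{th_helly}
(a) If an anonymous reciprocal filter $(S,K)$ is feasible for five aircraft, then some $\gamma\in U$ belongs to $K(y)$ for every $y\in S$. Consequently the filter is feasible for every $k$, the set $S$ is invariant under the common constant input $\gamma$, and $\ell(S)\ge4R+D$.

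(b) For any feasible reciprocal filter for $k$ aircraft, all but at most $3k$ of the unordered pairs have $\ell(S_{ij})\ge4R+D$. In particular, such a pair exists when $k\ge8$.
\end{theorem}

\begin{proof}
For (a), any four states in $S$ can be realized as $y_{12},\ldots,y_{15}$. Thus any four of the compact convex sets $K(y)\subset\R^3$ intersect, and Helly's theorem gives a common point $\gamma$. The vector field $F(\cdot,\gamma,\gamma)$ satisfies the tangency condition on $S$, so $S$ is invariant by Nagumo's theorem. Lemma~\ref{lem_range} gives the bound on the range.

For (b), we use Lov\'asz's colorful Helly theorem \cite{barany}. It states that if each of four finite families of convex sets in $\R^3$ has empty intersection, then one set can be chosen from each family so that the four chosen sets have empty intersection.

Call $j$ \emph{exceptional} for $i$ if $\bigcap_{y\in S_{ij}}K_{ij}(y)=\emptyset$. By compactness, a finite subfamily then has empty intersection. If four aircraft were exceptional for $i$, the colorful Helly theorem would give relative states for them at which $i$ has no admissible input. Placing each remaining aircraft $j$ anywhere in $S_{ij}$ would contradict feasibility. So each aircraft has at most three exceptional partners. For all but at most $3k$ pairs, therefore, there are constants $\gamma\in\bigcap_yK_{ij}(y)$ and $\gamma'\in\bigcap_yK_{ji}(y)$. Then $S_{ij}$ is invariant under $(\gamma,\gamma')$, and Lemma~\ref{lem_range} applies. Finally, $k(k-1)/2>3k$ for $k\ge8$.
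\end{proof}

\begin{remark}
The simulations of \cite{squires} use $v_{min}=15$ m/s, $\omega_{max}=13$ deg/s, $\zeta_{max}=3.9$ m/s and $D=5$ m. With these values, every feasible anonymous reciprocal filter for five aircraft has a range of at least $269$ m. The coordinated rule of Section~\ref{sec_ramp} handles five aircraft with a range of about $77$ m. By Corollary~\ref{cor_optimal}(d), this advantage of coordination vanishes as the fleet grows.
\end{remark}

\section{COMPOSITION FROM SAFE STATES ONLY}
\label{sec_safe}

We now fix one safety distance and ask for a guarantee only when every pair starts safe.

\subsection{Barrier Functions With Bounded Gain}

Following \cite{limited}, a barrier function is compatible with a sensor if it is a positive constant outside the sensor's range. We normalize this constant to $1$.

\begin{theorem}
\label{th_gain}
For every $\ell<4R$, $\Lambda>0$ and $\alpha\ge0$, there are $k$ and $\beta>0$ such that no symmetric $\Lambda$-Lipschitz function $h$ of the relative state has all of the following properties.
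\begin{enumerate}
\item[(i)] $h\le0$ where $\rho=0$, and $h=1$ where $|q|\ge\ell$.
\item[(ii)] For every $z$, the set $\{(q,\phi):h(q,\phi,z)\le0\}$ has measure at most $\beta$.
\item[(iii)] From every state of $k$ aircraft with all $h_{ij}>0$, there are trajectories with $h_{ij}(t)\ge e^{-\alpha t}h_{ij}(0)$ for all pairs and all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Otherwise there are such functions $h_n$ with $k=n$ and $\beta=2^{-n}$. Property (iii) passes to smaller fleets by adding distant aircraft. By the Arzel\`a--Ascoli theorem, a subsequence of $\max\{h_n,0\}$ converges locally uniformly to a continuous margin $\eta$. By (ii) and the Borel--Cantelli lemma, almost every relative state has $h_n>0$ for all large $n$. For any fixed fleet size, (iii) therefore applies to almost every initial state for all large $n$.

Taking limits of trajectories gives (\ref{eq_bound}) for $\eta$ from almost every state, and then by continuity from every state. Theorem~\ref{th_constant}(b) supplies a constant input that satisfies (\ref{eq_bound}). By Lemma~\ref{lem_range} with $D'=0$, this input carries a state with $\eta=1$ to a state with $\eta=0$ in time $T$, which is a contradiction.
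\end{proof}

\begin{remark}
For continuously differentiable $h$, property (iii) follows from feasibility of (\ref{eq_qp}) on safe states, as in Proposition~\ref{prop_qp}. The threshold $4R$ is sharp. If $\ell>4R$, then $\min\{1,(\eta_R-D)/(\ell-4R-D)\}$ satisfies (i) and (iii) for every $k$ and all small $D$. As $D\to0$, its Lipschitz constant stays bounded and the measure in (ii) tends to zero.
\end{remark}

\subsection{Composition Without a Shared Evading Maneuver}

If only the safe set matters, a new possibility appears. One pairwise constraint can limit how many aircraft are close together, so that a second one only ever has to handle a bounded group.

\begin{definition}
A \emph{climb rule} is a pairwise safe set of the form $\{|z|\ge b(q,\phi)\}$, with $b$ lower semicontinuous and taking values in $[0,\infty]$, that has the following property. For every $k$ and every state with all pairs in the set, there are climb rates that keep all pairs in the set while every aircraft flies with $v_i=v_{min}$ and $\omega_i=\omega_{max}$.
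\end{definition}

\begin{theorem}
\label{th_climb}
Suppose $D\le d\le R$. There is a climb rule with range at most $21\,R^{2/3}d^{1/3}$, and every climb rule has range at least $\frac1{56}R^{2/3}d^{1/3}$.
\end{theorem}

\begin{proof}
We give the construction here and prove the lower bound in the Appendix. Let $N=\lfloor(R/d)^{1/3}\rfloor+1$ and $a=Nd$. By (\ref{eq_ramp}), $\mu_N\ge D$ whenever $|q|\ge a$. Let $c_i=p_i+\ii Re^{\ii\theta_i}$. Define $S$ by the two conditions
\begin{gather}
\mu_N\ge D,\label{eq_first}\\
|\phi|\ge2\pi/N\quad\text{or}\quad|c_j-c_i|\ge2Na+2\pi R/N.\label{eq_second}
\end{gather}
This set has the required form, with $b=\infty$ where (\ref{eq_second}) fails. Since $|q|$ and $|c_j-c_i|$ differ by at most $R|\phi|$,
\[
\ell(S)\le2N^2d+4\pi R/N\le(8+4\pi)R^{2/3}d^{1/3}<21\,R^{2/3}d^{1/3}.
\]

Suppose all pairs are in $S$. The common turn preserves (\ref{eq_second}). Join two aircraft by an edge if their horizontal distance is less than $2a$. We claim that every connected component has at most $N$ aircraft. Otherwise some $N+1$ aircraft form a connected subgraph, so their horizontal distances are all less than $2Na$. Two of them have $|\phi|\le2\pi/(N+1)$, and this pair violates (\ref{eq_second}).

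Within each component, apply the climb rates of Section~\ref{sec_ramp} for time $a/(2v_{min})$. This preserves (\ref{eq_first}) inside the component. Aircraft in different components stay at horizontal distance at least $a$ during this time, so they also satisfy (\ref{eq_first}). Recompute the components and repeat.
\end{proof}

\begin{remark}
When $R/d$ is large, this set has range below $4R$. By Corollary~\ref{cor_optimal} it does not compose in the sense of Definition~\ref{def_compose}, so no decoupled evading maneuver preserves it. It nevertheless keeps any number of aircraft apart from every safe state. The saving is in horizontal range only, since (\ref{eq_second}) applies at every altitude difference.
\end{remark}

\section{CONCLUSION}
\label{sec_conclusion}

A continuous pairwise margin for identical vehicles protects every safe pair in fleets of every size, regardless of conflicts elsewhere, exactly when a decoupled evading maneuver maintains it. For fixed-wing aircraft and safe sets of body-frame relative states, the maneuver can be taken to be constant, and the tightest shared turn is optimal. For feasible anonymous reciprocal filters, five aircraft already force this conclusion. If the guarantee is needed only from states in which every pair is safe, coordinated climbing reduces the range to order $R^{2/3}d^{1/3}$.

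Three questions remain open. The lower bound in Theorem~\ref{th_climb} does not cover rules that also coordinate speed and turn rate. Our range bounds do not cover constraints that depend on absolute position or compass heading, although Theorem~\ref{th_general} applies to them. Finally, the fleet size $k_L$ is probably far larger than necessary, since (\ref{eq_ramp}) shows only that order $R/d$ aircraft are needed to force a range of order $R$.

\section*{Appendix}
\subsection*{The Lower Bound in Theorem~\ref{th_climb}}

Choose the time unit so that $v_{min}=1$, and write $\zeta=\zeta_{max}=D/d$. Suppose a climb rule has range $\ell\le R^{2/3}d^{1/3}/56$. Then $0<\ell\le R/56$, and $b=0$ where $|q|>\ell$. We build a safe vertical chain of aircraft whose required height grows faster than $2\zeta$.

\paragraph{Growth along an orbit.}
By (\ref{eq_rel}), the common turn keeps $\phi$ constant and rotates $q$ at rate $1/R$ about $q_\phi=-\ii R(e^{\ii\phi}-1)$. Call $\phi$ \emph{small} if $|q_\phi|\le\ell$. Since $|q_\phi|\ge2R|\phi|/\pi$, the small angles have measure at most $\pi\ell/R$.

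If $\phi$ is not small, every orbit contains a point with $|q|>\ell$. The function $B(t)=b(q(t),\phi)$ along such an orbit is lower semicontinuous, has period $2\pi R$, and vanishes somewhere. Starting two aircraft with vertical gap $B(t)$ shows that $B(t+s)\le B(t)+2\zeta s$ for $s\ge0$. Hence $B\le4\pi R\zeta$, so
\[
H=\sup\{b(q,\phi):\phi\text{ is not small}\}
\]
is finite. Also $H\ge b(0,\pi)\ge D$. Because $B(t)-2\zeta t$ is nonincreasing, $B$ is differentiable almost everywhere and $B(t_1)-B(t_0)\le\int_{t_0}^{t_1}B'$ for $t_0<t_1$.

Suppose $B(t_1)>\lambda>0$, and let $t_0$ be the last earlier time with $B\le\lambda$. Then
\begin{equation}
B>\lambda\text{ and }|q|\le\ell\text{ on }(t_0,t_1],\qquad\int_{t_0}^{t_1}B'\ge B(t_1)-\lambda .
\label{eq_rise}
\end{equation}
Call a state \emph{rising} if $B'$ exists and is positive there. By (\ref{eq_rise}) with $\lambda=H-D/2$, there is a rising state $(q_*,\phi_*)$ with $b>H-D/2$ and $|q_*|\le\ell$.

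\paragraph{Choice of headings.}
Let $n=\lfloor R/(7\ell)\rfloor$, so that $n\ge8$ and $n\ge R/(8\ell)$. The angles $\psi$ with $\pi/4\le|\psi|\le3\pi/4$ and $|\psi-\phi_*|\ge\pi/4$ have measure at least $\pi/2$. Each map $\psi\mapsto j\psi+\text{const}$, with $j$ a positive integer, preserves measure on the circle, and $3n\pi\ell/R<\pi/2$. We can therefore choose such a $\psi$ so that none of
\begin{equation}
j\psi,\quad j\psi+\phi_*,\quad j\psi-\phi_*\qquad(1\le j\le n)
\label{eq_angles}
\end{equation}
is small. Put $\phi=\psi-\phi_*$. Then $|q_\phi|\ge2R\sin(\pi/8)>3R/4$.

Consider the orbit that passes through $(0,\phi)$ at a time $t_1$, so that $B(t_1)\ge D$. Apply (\ref{eq_rise}) with $\lambda=D/2$, and let $E\subset(t_0,t_1)$ be the set of rising times.

\paragraph{Chains.}
Place aircraft $0,1,2,\ldots$ as follows. Aircraft $2i$ sees aircraft $2i+1$ at the horizontal state $(q_*,\phi_*)$. Aircraft $2i+1$ sees aircraft $2i+2$ at $(q(t),\phi)$ for some $t\in E$, which may depend on $i$. Each aircraft is above its predecessor by exactly the value of $b$ for their link, so consecutive aircraft are safe. Two aircraft that are between $2$ and $2n$ links apart have a heading difference from the list (\ref{eq_angles}). Their vertical gap exceeds $(H-D/2)+D/2=H$, so they are safe too.

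If all pairs in a finite chain are safe, the rule must keep them safe. For a short time the altitude order cannot change, so the height of the chain is at least the sum of $b$ over its links, with equality initially. The height grows at a rate of at most $2\zeta$. Therefore
\begin{equation}
\sum_{\text{links}}B'\le2\zeta .
\label{eq_sum}
\end{equation}

\paragraph{Short chains force slow growth.}
Use $2n$ links and the same $t\in E$ throughout. This chain is safe, and (\ref{eq_sum}) gives $B'(t)\le2\zeta/n$. By (\ref{eq_rise}), $E$ has measure at least $nD/(4\zeta)=nd/4$. It therefore contains two times at least $nd/5$ apart. Let $q_+$ and $q_-$ be the corresponding positions. The orbit has radius greater than $3R/4$ and speed greater than $3/4$. Its arc over $(t_0,t_1]$ stays in $|q|\le\ell$, so it is less than a half circle. Thus
\[
|q_+-q_-|\ge\frac2\pi\cdot\frac34\cdot\frac{nd}5>\frac{nd}{11}.
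\]

\paragraph{Slow growth permits long chains.}
Now use only the positions $q_\pm$, and take $\theta_0=0$. Then
\[
p_{2i+2}-p_{2i}=e^{\ii i\psi}\big(q_*+e^{\ii\phi_*}q_\pm\big)=e^{\ii i\psi}(w\pm\delta),
\]
where $|w|\le2\ell$ and $|\delta|\ge nd/22$. For each $i$, choose the sign so that $\pm e^{\ii i\psi}\delta$ has nonnegative real part. Since $|\cos s|+|\cos(s+\psi)|\ge|\sin\psi|\ge1/\sqrt2$ for all $s$, any two consecutive such real parts sum to at least $|\delta|/\sqrt2$. Any sum of consecutive terms $e^{\ii i\psi}w$ has modulus at most $2|w|/|1-e^{\ii\psi}|<6\ell$.

Two aircraft more than $2n$ links apart are separated by at least $n$ of these double steps and at most two further links. Their horizontal distance is therefore at least
\[
\Big\lfloor\frac n2\Big\rfloor\frac{|\delta|}{\sqrt2}-8\ell\ \ge\ \frac{n^2d}{94}-8\ell\ \ge\ \frac{R^2d}{6016\,\ell^2}-8\ell\ >\ \ell,
\]
where the last step uses $R^2d\ge56^3\ell^3$. These pairs are safe as well, so chains of every length are safe. Each link is one of three fixed rising states, so (\ref{eq_sum}) fails for a long enough chain. This contradiction proves the lower bound. \qed

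\begin{thebibliography}{99}

\bibitem{pallottino} L. Pallottino, V. G. Scordio, A. Bicchi, and E. Frazzoli, ``Decentralized Cooperative Policy for Conflict Resolution in Multivehicle Systems,'' \emph{IEEE Transactions on Robotics}, Vol. 23, No. 6, 2007.

\bibitem{loos} S. M. Loos, D. Renshaw, and A. Platzer, ``Formal Verification of Distributed Aircraft Controllers,'' \emph{Hybrid Systems: Computation and Control}, 2013.

\bibitem{rss} S. Shalev-Shwartz, S. Shammah, and A. Shashua, ``On a Formal Model of Safe and Scalable Self-Driving Cars,'' arXiv:1708.06374, 2017.

\bibitem{backup} Y. Chen, A. Singletary, and A. D. Ames, ``Guaranteed Obstacle Avoidance for Multi-Robot Operations With Limited Actuation: A Control Barrier Function Approach,'' \emph{IEEE Control Systems Letters}, Vol. 5, No. 1, 2021.

\bibitem{xu} J. Xu, Y. Sayed, and B. Alrifaee, ``Safeguarding Multi-Agent Reinforcement Learning for Connected and Automated Vehicles with Recursively Feasible Control Barrier Functions,'' arXiv:2611.04957, 2026.

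\bibitem{squires} E. Squires, P. Pierpaoli, R. Konda, S. Coogan, and M. Egerstedt, ``Composition of Safety Constraints for Fixed-Wing Collision Avoidance Amidst Limited Communications,'' arXiv:1906.03771, 2019.

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control Barrier Function Based Quadratic Programs for Safety Critical Systems,'' \emph{IEEE Transactions on Automatic Control}, Vol. 62, No. 8, 2017.

\bibitem{limited} E. Squires, R. Konda, P. Pierpaoli, S. Coogan, and M. Egerstedt, ``Safety With Limited Range Sensing Constraints for Fixed Wing Aircraft,'' arXiv:2010.10883, 2020.

\bibitem{tomlin} C. Tomlin, G. J. Pappas, and S. Sastry, ``Conflict Resolution for Air Traffic Management: A Study in Multiagent Hybrid Systems,'' \emph{IEEE Transactions on Automatic Control}, Vol. 43, No. 4, 1998.

\bibitem{shih} M. Chen, J. C. Shih, and C. J. Tomlin, ``Multi-Vehicle Collision Avoidance via Hamilton--Jacobi Reachability and Mixed Integer Programming,'' \emph{IEEE Conference on Decision and Control}, 2016.

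\bibitem{choi} J. J. Choi, J. J. Aloor, J. Li, M. G. Mendoza, H. Balakrishnan, and C. J. Tomlin, ``Resolving Conflicting Constraints in Multi-Agent Reinforcement Learning with Layered Safety,'' arXiv:2505.02293, 2025.

\bibitem{wu} P. Wu, S. F. Ghoreishi, N. Bastian, M. Imani, T. Lan, and M. Imani, ``Ontology-Compiled Control Barrier Functions for Heterogeneous Robot Teams,'' arXiv:2611.20306, 2026, Appendix A.8.

\bibitem{sah} C. K. Sah and J. Keshavan, ``Exact Feasibility Certification and Optimal Responsibility Allocation for Multi-Robot CBF Safety Filters,'' arXiv:2609.14935, 2026.

\bibitem{debruijn} N. G. de Bruijn and P. Erd\H{o}s, ``A Colour Problem for Infinite Graphs and a Problem in the Theory of Relations,'' \emph{Indagationes Mathematicae}, Vol. 13, 1951.

\bibitem{cardona} J. E. Cardona and L. Kapitanski, ``Semiflow Selection and Markov Selection Theorems,'' \emph{Topological Methods in Nonlinear Analysis}, Vol. 56, No. 1, 2020.

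\bibitem{folner} E. F{\o}lner, ``On Groups with Full Banach Mean Value,'' \emph{Mathematica Scandinavica}, Vol. 3, 1955.

\bibitem{barany} I. B\'ar\'any, ``A Generalization of Carath\'eodory's Theorem,'' \emph{Discrete Mathematics}, Vol. 40, 1982.

\bibitem{bamieh} B. Bamieh, F. Paganini, and M. A. Dahleh, ``Distributed Control of Spatially Invariant Systems,'' \emph{IEEE Transactions on Automatic Control}, Vol. 47, No. 7, 2002.

\bibitem{clarke} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{orca} J. van den Berg, S. J. Guy, M. Lin, and D. Manocha, ``Reciprocal $n$-Body Collision Avoidance,'' \emph{Robotics Research}, Springer, 2011.

\bibitem{wang} L. Wang, A. D. Ames, and M. Egerstedt, ``Safety Barrier Certificates for Collisions-Free Multirobot Systems,'' \emph{IEEE Transactions on Robotics}, Vol. 33, No. 3, 2017.

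\end{thebibliography}

\end{document}
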